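# Tuning the Kernel Width by a Leave-One-Out Bound: A Sharp Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passerini, Pontil and Frasconi tune error correcting output codes (ECOC) of Gaussian support vector machines by minimizing a leave-one-out bound over the kernel width. We ask whether the tuned classifier approaches the Bayes risk. We consider machines without offset, a fixed box constraint $C$, widths in an interval $(0,\sigma_{\max}]$, and inputs with a bounded density on $[0,1]^d$. For two classes whose conditional probabilities are almost never equal, the answer changes exactly at $C=1$. If $C<1$, tuning is consistent. If $C\ge1$, it is inconsistent on every such problem with positive Bayes risk. With $\ell$ examples the selected width is then of order at most $\ell^{-1/d}$, although any fixed width would have been consistent. The threshold is also $1$ for codes without zero entries, over problems in which some class has conditional probability above $1/2$ at almost every input. For the all-pairs code on $Q$ classes with positive and distinct conditional probabilities, it drops to $2/Q$.

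## 1 Introduction and Notation

An output code reduces a problem with $Q$ classes to $S$ binary problems by means of a matrix $M\in\{-1,0,1\}^{Q\times S}$ with rows $M_q$ [1, 7]. We assume that any two classes have opposite signs in some column. Given a sample $(x_i,y_i)_{i\le\ell}$, a support vector machine (SVM) is trained for each column:
$$f_s(x)=\sum_j\alpha_j^s\,m_{y_js}K_\sigma(x_j,x),\qquad K_\sigma(x,x')=e^{-|x-x'|^2/2\sigma^2},\qquad 0\le\alpha^s_j\le C .$$
Under linear decoding, an output vector $v\in\mathbb R^S$ gives class $y$ the margin $g(v,y)=\min_{q\ne y}(M_y-M_q)\cdot v$. Counting ties as errors, the risk of $\mathbf f=(f_1,\dots,f_S)$ is $R(\sigma)=P\big(g(\mathbf f(X),Y)\le0\big)$.

Passerini, Pontil and Frasconi [14], extending the binary result of Jaakkola and Haussler [11], bound the leave-one-out (LOO) error of this classifier. Their bound is the training error obtained when each point's own term is deleted from its outputs:
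$$B(\sigma)=\frac1\ell\,\#\{i:\ g(v_i,y_i)\le0\},\qquad v_i^s=f_s(x_i)-m_{y_is}\alpha_i^s. \tag{1}$$
They select a common width by minimizing $B$, and they make two separate observations. One is that $B$ should be near the LOO error when $C\max_iK(x_i,x_i)<1$. The other is that the selected width tended to be somewhat too small. In this paper we ask whether minimizing $B$ is a consistent learning procedure. The answer ties the two observations together.

Tuning on held-out data is known to be consistent [16]. Tuning by LOO bounds and approximations has been studied mainly by experiment [5, 8, 9], and we know of no consistency or inconsistency theorem for the minimizer of (1). Hall and Kang [10] exhibit a different weakness of LOO bandwidth selection, for classifiers built from density estimates. The closest theoretical result is due to Steinwart [15], who proved that the fraction of support vectors of a Gaussian SVM tends to twice the Bayes risk. He takes a fixed kernel and a regularization that corresponds to $C\to0$. The same constant drives our negative result, and we borrow his idea of using analyticity to count points on the margin. However, we need $C$ fixed and must control all widths at once. This includes the smallest ones, where the SVM is known to approach the nearest neighbour rule [13]; see also [12] for limiting widths.

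Section 2 states the results and Section 3 prepares two tools. Section 4 computes the limit of the bound for wide kernels. Section 5 shows that, for narrow kernels, searching over the width cannot push the bound appreciably below the risk. Section 6 combines the two.

## 2 Consistency of Tuning

### 2.1 Setting and Results

The sample is i.i.d., and $X$ has a density $\rho\le\mu$ on $[0,1]^d$. The functions $p_q(x)=P(Y=q\mid x)$ need only be measurable. We write
$$R^*=1-E\max_qp_q(X),\qquad R_{\rm NN}=1-E\sum_qp_q(X)^2$$
for the Bayes risk and the limiting nearest neighbour risk. The numbers $C$ and $\sigma_{\max}$ are fixed, and $\hat\sigma$ is any minimizer of $B$ on $(0,\sigma_{\max}]$. We put $h=\ell^{-1/d}$.

We call tuning *consistent* if $R(\hat\sigma)\to R^*$ and $B(\hat\sigma)\to R^*$ in probability. We say that it *collapses* if all of the following hold:

- $\hat\sigma=O_P(h)$;
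- for each $\varepsilon>0$ there is $\gamma>0$ with $\liminf_\ell\Pr\big(R(\hat\sigma)\ge R^*+\gamma\big)\ge1-\varepsilon$;
- $R(\hat\sigma)\le R_{\rm NN}+o_P(1)$.

**Theorem 1.** *Let $Q=2$, $S=1$, and $p_1(X)\ne1/2$ almost surely. If $C<1$, tuning is consistent. If $C\ge1$ and $R^*>0$, tuning collapses.*

**Theorem 2.**

*(a) Let $M$ have no zero entries, and consider distributions with $\max_qp_q(X)>1/2$ almost surely. If $C<1$, tuning is consistent for all of them. If $C\ge1$, it collapses for some.*

*(b) Let $M$ be the all-pairs code, and consider distributions for which $p_1(X),\dots,p_Q(X)$ are almost surely positive and distinct. If $C<2/Q$, tuning is consistent for all of them. If $C>2/Q$, it collapses for some.*

*In both families, and in Theorem 1, $R(\sigma)\to R^*$ in probability for every fixed $\sigma$ and $C$.*

By the last statement, the failure is caused by the tuning itself.

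### 2.2 Background on the Binary Machines

When one column is considered we drop the index $s$ and write $c_i=m_{y_is}$. We let $p^\pm(x)$ be the conditional probability that $m_{Ys}=\pm1$, and $b=\operatorname{sign}(p^+-p^-)$. In all the cases above, $p^+\ne p^-$ almost surely.

The machine $f$ minimizes $\frac12\|f\|_\sigma^2+C\sum_{c_i\ne0}(1-c_if(x_i))_+$. Its coefficients vanish when $c_i=0$ and maximize
$$H_\sigma(\alpha)=\sum_i\alpha_i-\tfrac12\sum_{i,j}\alpha_i\alpha_jc_ic_jK_\sigma(x_i,x_j)$$
over the box. For $c_i\neq0$,
$$\alpha_i<C\ \Rightarrow\ c_if(x_i)\ge1,\qquad\alpha_i>0\ \Rightarrow\ c_if(x_i)\le1. \tag{2}$$
In particular $\|f\|_\sigma^2=\sum_i\alpha_ic_if(x_i)\le C\ell$. The norm is
$$\|\psi\|_\sigma^2=(2\pi)^{-d}(2\pi\sigma^2)^{-d/2}\int|\hat\psi(\omega)|^2e^{\sigma^2|\omega|^2/2}\,d\omega. \tag{3}$$
It is finite for *band-limited* functions, by which we mean real Schwartz functions with compactly supported Fourier transform.

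Let $\mathbf f^{(i)}$ be trained without example $i$. The bound of [14] holds point by point:
$$g(v_i,y_i)\le g(\mathbf f^{(i)}(x_i),y_i)\le g(\mathbf f(x_i),y_i). \tag{4}$$

We write $P_\ell$ for the empirical measure and $|E|$ for volume. The symbol $\lesssim$ hides constants depending on $d,M,C,\mu,\sigma_{\max}$. A *grid* is a partition of $[0,1]^d$ into congruent cubic cells. We use three published inequalities.

- **VC inequality** [17]. For a class of sets of VC dimension $V$, $E\sup|P_\ell-P|\lesssim\sqrt{V/\ell}$. If $\Pi$ ranges over a linear space of dimension $V$, the sets on which $\Pi$ lies in an interval, intersected with a fixed set, have VC dimension $O(V)$.
- **Remez inequality** [4]. If $\Pi$ is a polynomial of degree at most $D$, $J$ is a cube and $E\subset J$ is measurable, then $\sup_J|\Pi|\le(4d|J|/|E|)^D\sup_E|\Pi|$.
- **Stability inequality** of Devroye and Wagner, as given in [3, Lemma 9]. Take a symmetric algorithm and a loss with values in $[0,1]$. Let $\vartheta$ be the expected absolute change of the loss at a test point when one training example is removed. Then the mean squared difference between the risk and its LOO estimate is at most $1/(2\ell)+3\vartheta$.

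## 3 Isolated Points and Gaussian Sums

Call $x_j$ *$a$-isolated* if $\sum_{k\ne j}(ah/|x_k-x_j|)^{d+1}\le1$. For such a point, and any $\phi$ with $|\phi(u)|\le A|u|^{-d-1}$,
$$\sum_{k\ne j}\big|\phi\big((x_k-x_j)/r\big)\big|\le A\,(r/ah)^{d+1}. \tag{5}$$

**Lemma 3.1.** *Fix $a$, and let $(X,Y)$ be a test pair. The distance from $X$ to the nearest $a$-isolated point with label $Y$ is $O_P(h)$. Hence for each $\varepsilon$ there is $L$ such that, for large $\ell$ and any grid of side at least $Lh$, the cell of $X$ contains such a point with probability at least $1-\varepsilon$.*

*Proof.* Condition on $(X,Y)=(x,q)$. Almost surely $x$ is a Lebesgue point of all the functions $\rho p_{q'}$, and $\rho(x)p_q(x)>0$. In the coordinates $(\cdot-x)/h$, fix $N$ disjoint balls of radius $A\ge2$. Call a ball *lonely* if it contains exactly one sample point, and this point has label $q$ and lies within distance $1$ of the centre. By Poisson convergence, the balls are asymptotically lonely independently, with some probability $\pi_A>0$.

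Given that a ball is lonely, the other points are i.i.d. outside it, with density at most $2\mu$ in the original coordinates. The sum defining isolation then has conditional mean $\lesssim a^{d+1}/A$. By Markov's inequality, this also bounds the probability that the ball's point is not isolated.

If no ball supplies an isolated point, then either fewer than $N\pi_A/2$ balls are lonely, or at least $N\pi_A/2$ lonely balls fail. By the inequalities of Chebyshev and Markov, the limiting probability of this is $\lesssim1/(N\pi_A)+a^{d+1}/A$. Take $A$ large, then $N$ large, and integrate over $(x,q)$.

For the second claim, note that $X$ lies within $L'h$ of a cell boundary with probability at most $2d\mu L'/L$. ∎

Let $\nu$ be a signed measure and $z\in\mathbb R^d$. For real $u$ and $\zeta\in\mathbb C^d$ we have $\operatorname{Re}\,(\zeta-u)\cdot(\zeta-u)\ge|u|^2/2-|\zeta|^2$. Therefore the entire function $F(\zeta)=\int K_\sigma(x,z+\sigma\zeta)\,d\nu(x)$ satisfies
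$$|F(\zeta)|\le w(z)\,e^{|\zeta|^2/2},\qquad w(z)=\int e^{-|x-z|^2/4\sigma^2}\,d|\nu|(x). \tag{6}$$
The next lemma is a version of the usual propagation of smallness argument.

**Lemma 3.2.** *For each $\varepsilon>0$ there is $A=A(\varepsilon,d)$ with the following property. Let $T\ge1$, and let $F$ be entire, real on $\mathbb R^d$, with*
$$|F(\zeta)|\le e^{T^2+|\zeta|^2},\qquad\max_{|\zeta|\le T}|F(\zeta)|\ge e^{-T^2}.$$
*Let $J\ni0$ be a real cube of side $\lambda\le T/\sqrt d$. Then there is a real polynomial $\Pi$ of degree at most $AT^2$ such that*
$$J\cap\{|F|\le\delta\}\subset J\cap\{|\Pi|\le1\},\qquad|J\cap\{|\Pi|\le1\}|\le\varepsilon|J|.$$
*Here $\delta>0$ depends only on $\varepsilon,d,T,\lambda$ and increases with $\lambda$.*

*Proof.* Let $L\ge3$ and $D=\lceil(3+L^2)T^2\rceil$, and let $\Pi_0$ be the Taylor polynomial of $F$ of degree $D$. Cauchy's estimate at radius $LT$ gives, for $|\zeta|\le T$,
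$$|F(\zeta)-\Pi_0(\zeta)|\le e^{(1+L^2)T^2}(|\zeta|/LT)^D\le e^{-2T^2}.$$
Consequently
$$e^{-2T^2}\le\max_{|\zeta|\le T}|\Pi_0|\le(T/\lambda)^D\max_{|\zeta|\le\lambda}|\Pi_0|\le(A_dT/\lambda)^D\max_J|\Pi_0|.$$
The second step is the maximum principle. The third is Bernstein's bound on the growth of a polynomial away from an interval, applied in each coordinate; $A_d$ depends only on $d$.

On $J$ we have $|F-\Pi_0|\le\delta:=e^{(1+L^2)T^2}(\sqrt d\lambda/LT)^D$. So $\Pi=\Pi_0/2\delta$ gives the inclusion. By the Remez inequality, the relative volume of $\{|\Pi|\le1\}$ in $J$ is at most
$$4d\,\big(2\delta/\max\nolimits_J|\Pi_0|\big)^{1/D}\le8e\,d^{3/2}A_d/L.$$
It remains to choose $L$ large. ∎

## 4 Wide Kernels

We say that a limit holds *on wide kernels* if, for every sequence $\Lambda_\ell\to\infty$, it holds in probability uniformly over $\sigma\in[\Lambda_\ell h,\sigma_{\max}]$. All limits and $o(\cdot)$ terms in this section have this meaning.

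**Proposition 4.1.** *In the setting of Theorem 1, on wide kernels, $B(\sigma)\to R^*$ if $C<1$ and $B(\sigma)\to2R^*$ if $C\ge1$.*

The proof uses three lemmas, which hold for any column of a code with $p^+\ne p^-$ almost surely.

**Lemma 4.2.** *If $E$ is a fixed set of pairs $(x,y)$ and $\phi$ is bounded, monotone and Lipschitz, then $(P_\ell-P)[1_E\,\phi(f)]\to0$.*

*Proof.* For $\sigma/\sigma_{\max}\in(2^{-k-1},2^{-k}]$, take the grid of side $2^{-k}$ and put $n=\ell2^{-kd}$. Apply (6) to $\nu=\sum_j\alpha_jc_j\delta_{x_j}$ at the cell centres $z$. Since $\sum_zw(z)\lesssim\ell$, the cells with $w(z)>n^2$ have total volume $\lesssim1/n$. On every other cell, Cauchy's estimate shows that $f$ is within $1/n$ of a polynomial of degree $\lesssim\log n$.

These piecewise polynomials form a space of dimension $\lesssim\ell(\log n)^d/n$, which contains the indicators of unions of cells. Apply the VC inequality to the exceptional cells and to the level sets of $\phi\circ\Pi$. The expected supremum of the deviation over this range of widths is $O\big(\sqrt{(\log n)^d/n}\big)$. As $k$ varies, the numbers $n$ form a geometric progression whose least term tends to infinity. So the sum of these bounds tends to zero. ∎

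Call $x$ *$\varepsilon$-regular* if $b(x)f(x)\ge1-\varepsilon$ and, when $p^+(x)p^-(x)>0$, also $b(x)f(x)\le1+\varepsilon$.

**Lemma 4.3.** *For each $\varepsilon>0$, the points that are not $\varepsilon$-regular have vanishing measure under both $P$ and $P_\ell$. For each fixed measurable $E$,*
$$\frac1\ell\sum_{x_i\in E,\ c_i=b(x_i)}\alpha_i\ \to\ C\,P[1_E\min(p^+,p^-)]. \tag{7}$$

*Proof.* For band-limited $\psi$, (3) gives $\|\psi\|_\sigma^2=O(\sigma^{-d})=o(\ell)$. Such functions are dense in $L^1(P)$. Comparing $f$ with functions $\psi$ close to $b$ shows that the empirical hinge loss of $f$ is at most the expected hinge loss of $b$, plus $o(1)$.

Let $\bar f$ be $f$ clipped to $[-2,2]$. Clipping does not increase the hinge loss, so by Lemma 4.2 the expected hinge loss of $\bar f$ obeys the same bound. Its conditional excess over that of $b$ is at least
$$|p^+-p^-|\,(1-b\bar f)_++\min(p^+,p^-)\,(b\bar f-1)_+ .$$
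This proves the first claim for $P$. Lemma 4.2, applied to ramp functions, transfers it to $P_\ell$.

For band-limited $\psi$ we also have $\sum_i\alpha_ic_i\psi(x_i)=\langle f,\psi\rangle_\sigma=o(\ell)$. Since $\alpha_i\le C$, density and the law of large numbers show that the sum is $o(\ell)$ for $\psi=b1_E$ too. Thus, within $E$, the points with $c_i=b(x_i)$ and those with $c_i=-b(x_i)$ carry the same total weight up to $o(\ell)$. By the first claim and (2), all but $o(\ell)$ of the latter have $\alpha_i=C$. ∎

**Lemma 4.4.** *Among the points with $p^+(x_i)p^-(x_i)>0$, only $o(\ell)$ have $0<\alpha_i<C$.*

*Proof.* By (2) and symmetry, it suffices to show that $P_\ell(f=1,\ p^->0)\to0$. Fix $\varepsilon$, the constant $A$ of Lemma 3.2, and a large number $a$. Put $r=ah$. The function $F(\zeta)=f(z+\sigma\zeta)-1$ has the form in (6), with
$$\nu=\sum_j\alpha_jc_j\delta_{x_j}-(2\pi\sigma^2)^{-d/2}\,dx.$$
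We verify the hypotheses of Lemma 3.2 on the cells of a dyadic grid of side $\beta$, so that $\lambda=\beta/\sigma$.

*Case 1: $\sigma^2\le2\sqrt d\,r$.* Put $T=\sigma/r$, which tends to infinity. Choose a dyadic $\beta\le1$ with $rT^2/(4\sqrt d)<\beta\le rT^2/(2\sqrt d)$. Then $\lambda\le T/\sqrt d$ and $\beta/h\to\infty$.

Fix a nonnegative band-limited function $\phi(u)=\int_{|\xi|\le1}\chi(\xi)e^{iu\cdot\xi}\,d\xi$ with $\phi(0)=1$. By (5), there is a constant $a'\ge a$ such that every $a'$-isolated point satisfies $\sum_{k\ne j}\phi((x_k-x_j)/r)\le1/2$. Call such a point an *anchor* if $c_j=-1$.

In a cell that contains an anchor, take $z=x_j$. By (5), $w(z)\lesssim T^{d+1}$, so $w(z)\le e^{T^2}$ for large $\ell$. If $\alpha_j<C$, then $f(z)\le-1$ and $|F(0)|\ge2$. Suppose instead that $\alpha_j=C$. On imaginary arguments $F$ is a windowed Fourier transform of $\nu$:
$$F(i\xi)\,e^{-|\xi|^2/2}=\int e^{i\xi\cdot(x-z)/\sigma}K_\sigma(x,z)\,d\nu(x).$$
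Hence
$$\int\chi(\xi)F(iT\xi)\,e^{-T^2|\xi|^2/2}\,d\xi=\int\phi\Big(\frac{x-z}r\Big)K_\sigma(x,z)\,d\nu(x)\le-C+\frac C2,$$
because the continuous part of $\nu$ is negative. So $\max_{|\zeta|\le T}|F|\ge C/(2\|\chi\|_1)$. In either event this maximum exceeds $e^{-T^2}$ for large $\ell$.

*Case 2: $\sigma^2>2\sqrt d\,r$.* Take $\beta=1$, $T^2=2\sqrt d/r$, and $z$ the centre of the cube. Then $\sigma T>2\sqrt d$, so $\lambda\le T/\sqrt d$. Since $T$ grows like a power of $\ell$ and $w(z)\lesssim\ell$, we have $w(z)\le e^{T^2}$ for large $\ell$. The point $z+\sigma Te_1$ is at distance at least $\sigma T/2$ from the cube. Hence $|F(Te_1)|\ge1-C\ell e^{-T^2/8}\ge1/2$.

In both cases $T^2\lesssim\beta/r$. Let $Z$ be the union of the anchor-free cells in the finest grid used. By Lemma 3.2,
$$[0,1]^d\cap\{f=1\}\subset Z\cup\{|\Pi|\le1\},$$
where $\Pi$ is a piecewise polynomial on the cube and the last set has volume at most $\varepsilon$. For each grid, $\Pi$ lies in a space of dimension $\lesssim\beta^{-d}(A\beta/r)^d=(A/a)^d\ell$. There are $O(\log\ell)$ grids. The VC inequality, the bounded differences inequality and a union bound give
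$$P_\ell(|\Pi|\le1)\lesssim\varepsilon+(A/a)^{d/2}+o(1).$$

By Lemma 3.1, $P[1_Z\,p^-]\to0$, and hence $P(Z\cap\{p^->0\})\to0$. The finest grid has $o(\ell)$ cells, so the VC inequality gives the same for $P_\ell$. Now let $a\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Proposition 4.1.* Point $i$ is counted in $B$ when $c_if(x_i)\le\alpha_i$. There are $R^*\ell+o(\ell)$ points with $c_i\ne b(x_i)$. By Lemma 4.3, all but $o(\ell)$ of them are counted and have $\alpha_i=C$. If $C<1$, all but $o(\ell)$ of the remaining points have $c_if(x_i)>C$ and are not counted.

If $C\ge1$, then by (2) a point is counted exactly when $\alpha_i\ge1$. By (7), the coefficients sum to $o(\ell)$ on $\{p^+p^-=0\}$, so only $o(\ell)$ points are counted there. On the complement they sum to $2CR^*\ell+o(\ell)$, and by Lemma 4.4 all but $o(\ell)$ of them equal $0$ or $C$. The count is therefore $2R^*\ell+o(\ell)$. ∎

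## 5 Narrow Kernels

**Proposition 5.1.** *Fix $\tau_1>0$. The following hold for every code and every $C$.*

*(i) If $R_{\rm NN}>R^*$, then for each $\varepsilon$ there is $\gamma>0$ such that, for large $\ell$, with probability at least $1-\varepsilon$, $R(\sigma)\ge R^*+\gamma$ for all $\sigma\le\tau_1h$.*

*(ii) For each $\varepsilon$ there is $\tau_0>0$ such that, for large $\ell$, with probability at least $1-\varepsilon$, both $R(\sigma)$ and $B(\sigma)$ are within $\varepsilon$ of $R_{\rm NN}$ for all $\sigma\le\tau_0h$.*

*(iii) $\sup_{\sigma\le\tau_1h}\big(R(\sigma)-B(\sigma)\big)\le o_P(1)$.*

We first record when a single point decides the classification. Put $\kappa=\min(C,1)$ and $\delta_0=\kappa/(4SC)$.

**Lemma 5.2.** *Suppose that*
$$\sum_{k\ne j}K_\sigma(x_j,x_k)\le\delta_0,\qquad\sum_{k\ne j}\frac{K_\sigma(x,x_k)}{K_\sigma(x,x_j)}\le\delta_0. \tag{8}$$
*Then $g(\mathbf f(x),y_j)\ge\kappa K_\sigma(x,x_j)$. For $x=x_i$ with $i\ne j$, the same holds for $v_i$ in place of $\mathbf f(x)$, with the term $k=i$ omitted from the second sum. If $a=a(\tau_1)$ is large and $x_j$ is $a$-isolated, then (8) holds whenever $|x-x_j|\le h$ and $\sigma\le\tau_1h$.*

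*Proof.* If $m_{y_js}\ne0$, then by (2), $\alpha_j^s$ is $1-m_{y_js}v_j^s$ clipped to $[0,C]$. So $|\alpha^s_j-\kappa|\le C\delta_0$. Hence each coordinate of $\mathbf f(x)/K_\sigma(x,x_j)$ is within $2C\delta_0$ of that of $\kappa M_{y_j}$. Since $g(M_y,y)\ge2$, the margin of this vector is at least $2\kappa-4SC\delta_0=\kappa$. The argument for $v_i$ is identical.

For the last claim take $a\ge4$. Then $|x-x_k|^2-|x-x_j|^2\ge|x_k-x_j|^2/2$, and by (5) both sums are $\lesssim(\tau_1/a)^{d+1}$. ∎

### 5.1 Comparison with the Nearest Neighbour Rule

*Proof of (i).* Since $R_{\rm NN}>R^*$, there are a class $q$, a number $\gamma_0>0$ and a set $E$ of positive volume on which $\rho p_q\ge\gamma_0$ and $\rho\,(\max_{q'}p_{q'}-p_q)\ge\gamma_0$. Let $U$ be the union of the balls of radius $h$ around the $a(\tau_1)$-isolated points of class $q$. By Lemma 5.2, all of $U$ is assigned to $q$. Thus $R(\sigma)\ge R^*+\gamma_0|E\cap U|$ for all $\sigma\le\tau_1h$.

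By Lemma 3.1 there is $L$ such that, with probability at least $1-\varepsilon$, half of $E$ lies within $Lh$ of these points. The average of $|(E+u)\cap U|$ over $|u|\le(L+1)h$ is then at least $(L+1)^{-d}|E|/2$. Translation is continuous in $L^1$, so $|E\cap U|\ge(L+1)^{-d}|E|/3$ for large $\ell$. ∎

*Proof of (ii).* Let $x$ be a test point, or a sample point that is left out. Let $x_j$ be its nearest neighbour and $r_k=|x-x_k|$. Both sums in (8) are at most
$$e^{-r_j^2/2\sigma^2}+\sum_{k:\,r_k>r_j}e^{-(r_k-r_j)^2/2\sigma^2},$$
which increases with $\sigma$. Both $r_j/h$ and $h/r_j$ are bounded in probability. Given $x$ and $x_j$ with $r_j/h$ bounded, the other points have density at most $2\mu$ for large $\ell$. At $\sigma=\tau_0h$ the last sum therefore has conditional mean $\lesssim\tau_0(r_j/h+\tau_0)^{d-1}$.

Thus, for small $\tau_0$, (8) holds for all $\sigma\le\tau_0h$ with probability close to one. By Lemma 5.2 and Markov's inequality, $R(\sigma)$ and $B(\sigma)$ are uniformly close to the risk and the LOO error of the nearest neighbour rule, respectively.

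The mean of that LOO error tends to $R_{\rm NN}$ [2, 6]. Its variance is $O(1/\ell)$ by bounded differences, since a point is the nearest neighbour of boundedly many others. By the stability inequality with $\vartheta\le1/\ell$, the risk has the same limit. ∎

### 5.2 Uniform Validity of the Bound

*Proof of (iii).* By (ii) we may restrict attention to $\sigma=\tau h$ with $\tau\in[\tau_0,\tau_1]$. Constants may now depend on $\tau_0$ and $\tau_1$. Fix $\varepsilon>0$.

*Step 1: small margins are rare.* Take a grid of side between $Lh$ and $2Lh$. By Lemma 3.1 and Markov's inequality, we can choose $L$ so that the following holds with probability at least $1-\varepsilon$. The pairs $(x,q)$ whose cell contains no $a(\tau_1)$-isolated point of class $q$ have measure at most $\varepsilon/2$.

Suppose a cell contains such a point $z$. For $q'\ne q$, let $F(\zeta)=(M_q-M_{q'})\cdot\mathbf f(z+\sigma\zeta)$. Lemma 5.2 gives $F(0)\ge\kappa$, and (5) and (6) give $|F(\zeta)|\lesssim e^{|\zeta|^2/2}$. Apply Lemma 3.2 with a constant $T$ and relative volume $\varepsilon/(2\mu Q^2)$. We obtain a constant $\gamma>0$ such that, on the same event and for all $\tau$,
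$$P\big(|g(\mathbf f(X),Y)|\le2\gamma\big)\le\varepsilon. \tag{9}$$

*Step 2: a single width.* Strong convexity of the primal objective gives
$$\|f_s-f_s^{(i)}\|_\sigma^2\le C\,|f_s(x_i)-f_s^{(i)}(x_i)|\le C\,\|f_s-f_s^{(i)}\|_\sigma .$$
By (3) it follows that $\int(f_s-f_s^{(i)})^2\lesssim\sigma^d\to0$. Apply the stability inequality to the ramp function of the margin that equals $1$ below $-2\gamma$ and $0$ above $-\gamma$. Together with (4), this gives, for each fixed $\tau$,
$$P\big(g(\mathbf f(X),Y)\le-2\gamma\big)\le\frac1\ell\#\{i:g(v_i,y_i)\le-\gamma\}+o_P(1). \tag{10}$$

*Step 3: nearby widths.* We claim that for each $\varepsilon'>0$ there is $\eta>0$ with the following property. For each fixed $\tau$ and each column, with probability tending to one, all $\sigma'\in[\sigma,(1+\eta)\sigma]$ satisfy
$$\frac1\ell\sum_i|v_i'-v_i|+P|f'-f|\le\varepsilon', \tag{11}$$
where primes refer to $\sigma'$.

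For bounded integrable $\theta\ge0$,
$$\frac1\ell\sum_{i\ne j}\theta\big((x_i-x_j)/h\big)\le\mu\int\theta+o_P(1), \tag{12}$$
because the mean is at most $\mu\int\theta$ and the variance is $O(1/\ell)$. The estimates below use (12) finitely many times, and so hold with probability tending to one.

First, $\Gamma=\sum_{i\ne j}(K_{(1+\eta)\sigma}-K_\sigma)(x_i,x_j)\lesssim\eta\ell$, and $|H_{\sigma'}-H_\sigma|\le C^2\Gamma/2$ on the box. Put $e_j=(\alpha_j'-\alpha_j)c_j$ and $u=\sum_je_jK_\sigma(x_j,\cdot)$. Optimality of $\alpha$ and $\alpha'$ gives
$$\tfrac12\|u\|_\sigma^2\le H_\sigma(\alpha)-H_\sigma(\alpha')\le C^2\Gamma\lesssim\eta\ell.$$

To recover the coefficients from $u$, take a band-limited $\phi$ with $\phi(0)=1$ and put $\phi_i=\phi((\cdot-x_i)/h)$. By (3),
$$|\langle\phi_i,\phi_j\rangle_\sigma|\le A_\phi\,(1+|x_i-x_j|/h)^{-d-1}$$
uniformly in $\tau$. So (12) gives $\|\sum_i\pm\phi_i\|_\sigma^2\lesssim A_\phi\ell$ for all choices of signs. Since $\langle u,\phi_i\rangle_\sigma=e_i+\sum_{j\ne i}e_j\phi_i(x_j)$,
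$$\sum_i|e_i|\le\Big\langle u,\sum_i\operatorname{sign}(e_i)\phi_i\Big\rangle_\sigma+C\sum_{i\ne j}|\phi_i(x_j)|\lesssim\ell\big(\sqrt{A_\phi\eta}+\|\phi\|_1\big).$$
Similarly, $\sum_i|u(x_i)|\le\|u\|_\sigma\big(\sum_{i,j}K_\sigma(x_i,x_j)\big)^{1/2}\lesssim\ell\sqrt\eta$. Finally,
$$\sum_i|v_i'-v_i|\le C\Gamma+\sum_i|u(x_i)|+\sum_i|e_i|,\qquad P|f'-f|\lesssim\eta+\frac1\ell\sum_i|e_i|,$$
where the second bound comes from integrating the kernels term by term. Rescale $\phi$ to make $\|\phi\|_1$ small, and then choose $\eta$. This proves (11).

*Step 4: conclusion.* The margin is Lipschitz in the outputs. For small $\varepsilon'$, (11) therefore implies that the margins at $\sigma$ and $\sigma'$ differ by more than $\gamma$ on test mass at most $\varepsilon$, and for at most $\varepsilon\ell$ of the vectors $v_i$. Combining this with (9) and (10),
$$\begin{aligned}R(\sigma')&\le P\big(g(\mathbf f(X),Y)\le-2\gamma\big)+2\varepsilon\\&\le\tfrac1\ell\#\{i:g(v_i,y_i)\le-\gamma\}+3\varepsilon\ \le\ B(\sigma')+4\varepsilon.\end{aligned}$$
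Finitely many intervals $[\tau,(1+\eta)\tau]$ cover $[\tau_0,\tau_1]$, and the event in Step 1 is common to all of them. So the inequality holds for all these widths with probability at least $1-\varepsilon-o(1)$. ∎

## 6 The Selected Width

**Lemma 6.1.**

*(a) If $R(\sigma)\to R^*$ and $B(\sigma)\to R^*$ on wide kernels, then tuning is consistent.*

*(b) If $R_{\rm NN}>R^*$ and, for some $\gamma>0$, $B(\sigma)\ge R_{\rm NN}+\gamma-o_P(1)$ on wide kernels, then tuning collapses.*

*Proof.* Suppose a limit holds on wide kernels. Then for each $\varepsilon$ there is a constant $\tau_1$ such that, for large $\ell$, it holds to within $\varepsilon$ on $[\tau_1h,\sigma_{\max}]$ with probability at least $1-\varepsilon$. Otherwise a diagonal choice would give a sequence $\Lambda_\ell\to\infty$ along which it fails.

In (a), this settles the case $\hat\sigma\ge\tau_1h$. If $\hat\sigma<\tau_1h$, Proposition 5.1(iii) gives
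$$R^*\le R(\hat\sigma)\le B(\hat\sigma)+o_P(1)\le B(\sigma_{\max})+o_P(1)=R^*+o_P(1).$$

In (b), Proposition 5.1(ii) gives $B(\hat\sigma)\le R_{\rm NN}+o_P(1)$. For $\varepsilon<\gamma$ this forces $\hat\sigma<\tau_1h$ with probability at least $1-\varepsilon-o(1)$. Parts (i) and (iii) give the two bounds on the risk. ∎

*Proof of Theorem 2.* Let $y^*(x)$ be the most probable class. We work on wide kernels. By Lemma 4.3 we may disregard the points that fail to be $\varepsilon$-regular in some column. At the other points, write $y=y^*(x)$.

In family (a), $b_s=m_{ys}$, so $m_{ys}f_s\ge1-\varepsilon$ for every $s$.

In family (b), $|f_s-b_s|\le\varepsilon$ for every $s$. With $\mathbf b=(b_s)$, we have $(M_y-M_q)\cdot\mathbf b\ge2$ for $q\ne y$, with equality for the second most probable class. The weights $m_{ys}(m_{ys}-m_{qs})$ lie in $\{0,1,2\}$ and sum to $Q$.

In both families, $y$ has positive margin for small $\varepsilon$. Hence $R(\sigma)\to R^*$ on wide kernels for every $C$, which includes the statement about fixed widths. By (4), all but $o(\ell)$ of the points with $y_i\ne y^*(x_i)$ are counted in $B$. It remains to examine the points with $y_i=y^*(x_i)$.

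*Below the threshold.* In (a), $m_{y_is}v_i^s\ge1-\varepsilon-C>0$ for all $s$. In (b), $g(v_i,y_i)\ge2-2S\varepsilon-QC>0$. So these points are not counted, $B(\sigma)\to R^*$, and Lemma 6.1(a) applies.

*Failure.* We use (7) in the form
$$\frac1\ell\sum_{c_i=b(x_i)}(C-\alpha_i)\ \to\ C\,P|p^+-p^-|. \tag{13}$$

In (a), let $C\ge1$, and take any distribution with $p_1>1/2$ and $p_2\ge1/2-\delta>0$ everywhere. Each column separating classes 1 and 2 has $|p^+-p^-|\le2\delta$. By (13) and Lemma 4.4, all but $2S\delta\ell+o(\ell)$ points of class 1 have $\alpha_i^s=C$ in every such column. For these points (2) gives $m_{1s}v_i^s\le1-C\le0$, so they are counted. Thus $B(\sigma)\ge1-2S\delta-o(1)$.

In (b), let $C>2/Q$, and take any distribution in the family whose class probabilities are everywhere within $\delta$ of one another. Put $\Delta_i=\sum_{s:\,m_{y_is}\ne0}(C-\alpha_i^s)$. By (13), the $\Delta_i$ sum to at most $CS\delta\ell+o(\ell)$ over the points under consideration. Comparison with the second most probable class gives
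$$g(v_i,y_i)\le2+2S\varepsilon-QC+2\Delta_i.$$
For small $\varepsilon$, an uncounted point must have $\Delta_i\ge(QC-2)/3$. Hence $B(\sigma)\ge1-3CS\delta/(QC-2)-o(1)$.

In both cases $R^*<R_{\rm NN}\le1-1/Q$. So Lemma 6.1(b) applies once $\delta$ is small. ∎

*Proof of Theorem 1.* The case $C<1$ is contained in Theorem 2(a). For $C\ge1$, let $m=\min(p_1,p_2)$. Then $m<1/2$ almost surely and $Em=R^*>0$, so
$$R^*<R_{\rm NN}=2E[m(1-m)]<2R^*.$$
Proposition 4.1 and Lemma 6.1(b) complete the proof. ∎

Two consequences deserve mention. First, the condition $C<1$ proposed in [14] does not make the bound accurate for the all-pairs code. For $Q\ge3$ and $2/Q<C<1$, our examples have $B(\sigma)$ arbitrarily close to $1$ at a fixed width, while the expected LOO error tends to $R^*\le1-1/Q$.

Second, there is a simple remedy. Minimize $B$ jointly over $\sigma$ and over a fixed finite set of values of $C$, one of which is below the threshold. In the families of Theorem 2 the risk then tends to $R^*$. Indeed, the minimum of $B$ is at most $R^*+o_P(1)$, wide kernels have risk near $R^*$ for every $C$, and Proposition 5.1(iii) covers the narrow ones.

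## 7 Conclusions

Under the assumptions of Section 2, the box constraint decides whether minimizing the LOO bound over the Gaussian width is consistent. For two classes and $C\ge1$, the bound charges wide kernels twice the Bayes risk but assesses the nearest neighbour rule accurately, so it prefers a worse classifier. For $C<1$ the extra charge vanishes. In multiclass problems the threshold depends on the code: it is $1$ for one-vs-all and dense codes, and $2/Q$ for all-pairs.

These results are asymptotic, and we do not claim that they account for the size of the bias seen in the experiments of [14]. We have not treated machines with an offset, rates of convergence, or the boundary value $C=2/Q$ for all-pairs codes with $Q\ge3$.
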